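\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Differential Privacy of Quantum Shot Noise\\ under Arbitrary Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum circuit that is run only finitely many times reveals limited information about its input. Li et al.\ estimated the resulting quantum differential privacy (QDP) for one projection operator, using a normal approximation. In this paper, we determine the optimal guarantee exactly and allow arbitrary measurements. For circuits with depolarizing noise in dimension at least three, we give the smallest possible $\delta$ for every budget $\epsilon$, number of shots, noise level and trace distance between the inputs. The guarantee holds even if the circuits are chosen adaptively and all their outputs are measured jointly. It is attained by repeating one projective measurement on commuting inputs, so collective measurements cost nothing in the worst case. We also give the optimal guarantees for projective measurements of noiseless circuits. The proof rests on a new trace inequality for tensor products, which extends the recently proved super-multiplicativity of the noncommutative minimum to a sharp bound for states with a given smallest eigenvalue.
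\end{abstract}

\section{Introduction}
Quantum algorithms are increasingly proposed for tasks that involve sensitive data, which makes it necessary to know how much their results disclose. Differential privacy (DP) \cite{dwork} measures this disclosure by comparing the outputs on neighboring inputs. Zhou and Ying \cite{zhou} carried the definition over to quantum states at trace distance at most $d$. They showed that one use of a depolarizing channel with parameter $p$ in dimension $D$ has privacy budget $\epsilon_0=\ln(1+\frac{1-p}{p}dD)$. Hirche, Rouz\'e and Fran\c{c}a \cite{hirche} gave the corresponding $(\epsilon,\delta)$ guarantee.

In practice a circuit is run $n$ times, and each run is called a shot. Li et al.\ \cite{li} proposed to treat the sampling error of these shots as a privacy mechanism. For a projection operator of rank $r$ whose smaller expectation on the two inputs is $\mu$, their main theorem gives the budget
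\begin{equation}\label{eq:li}
\epsilon=\frac{dr}{(1-\mu)\mu}\left[\frac92(1-2\mu)+\frac32\sqrt n+\frac{dr(\mu+dr)n}{1-\mu}\right].
\end{equation}
They also give variants with depolarizing noise and with $\delta>0$. Formula \eqref{eq:li} comes from a normal approximation truncated at three standard deviations, and it can lie on either side of the true value (Section IV). Private estimation from repeated measurements is also studied in \cite{angrisani}, and shot noise enters the analysis of private training in \cite{ngo,sedrakyan}.

Rigorous guarantees for $n$ shots can be drawn from composition theorems. Kairouz, Oh and Viswanath \cite{kov} found the optimal classical composition rule. Ghazi and Issa \cite{ghazi} sharpened it under an additional total variation constraint, for which the worst case is a pair of distributions on three points. Their theorem applies when every shot is measured separately. For collective measurements, Alabi and Nuradha \cite{alabi} proved advanced composition for pure QDP. Nuradha, Bhalerao, Hirche, Wilde and Xu \cite{nuradha} then showed that $(\epsilon_i,\delta_i)$ guarantees compose to $(\sum_i\epsilon_i,\,1-\prod_i(1-\delta_i))$. These quantum results bound the privacy of $n$ noisy shots but do not determine it. Classical rules also cannot be taken for granted: for entangled inputs and a different neighboring relation, Guan and Qin \cite{guan} showed that a joint measurement of two depolarized qubits breaks the classical parallel composition rule.

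We prove that the three-point pair remains the worst case against every quantum measurement. To our knowledge, this is the first exact $(\epsilon,\delta)$ guarantee for repeated noisy circuits with unrestricted measurements. The contributions are the following.
\begin{itemize}
\item We prove a sharp trace inequality (Theorem \ref{th:trace}). Inside any tensor product, two states with eigenvalues at least $b$ and trace distance at most $t$ can be replaced by a fixed classical pair without becoming harder to distinguish. The case $b=0$ is the super-multiplicativity theorem of \cite{nuradha} for a pair of states, and we use that theorem in the proof.
\item We find the optimal $(\epsilon,\delta)$ guarantee of $n$ shots with depolarizing noise, for all $n,p,d,\epsilon$ and all $D\ge3$ (Theorem \ref{th:noisy}). Compared with optimal composition of the budget $\epsilon_0$, only a fraction $2p/D+(1-p)d$ of the shots is charged on average.
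\item For projective measurements of noiseless circuits, we replace \eqref{eq:li} and its $(\epsilon,\delta)$ variant by exact values that do not depend on the rank (Theorem \ref{th:noiseless}).
\end{itemize}

Section II fixes the model. Section III states the results and derives the privacy guarantees from the trace inequality. Section IV evaluates them, and Section V discusses what remains open. The trace inequality is proved in the appendix.

\section{Preliminaries}

\subsection{Quantum Computing}
All Hilbert spaces are finite dimensional. A state is a positive semidefinite operator of trace one, and a circuit is a quantum channel $\mathcal E$. We write $X=X_+-X_-$ for the decomposition of a Hermitian operator into its positive and negative parts. The trace distance of two states is $\tau(\rho,\sigma)=\Tr(\rho-\sigma)_+$. Depolarizing noise in dimension $D$ is the channel
\[
\mathcal E_{\rm Dep}(\rho)=(1-p)\rho+\frac pD I .
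\]

\subsection{Quantum Measurement}
An event of a measurement is described by an operator $0\le T\le I$. A projective measurement is a family $\{M_i\}$ of nonzero orthogonal projections that sum to $I$. For Hermitian $X$,
\begin{equation}\label{eq:test}
\Tr X_+=\max_{0\le T\le I}\Tr(TX).
\end{equation}
Hence $\Tr X_+$ is subadditive in $X$ and does not increase when a channel is applied to $X$.

For $A,B\ge0$, the noncommutative minimum is $m(A,B)=\Tr A-\Tr(A-B)_+$. We use the following result \cite[Theorem 3.6]{nuradha}: for all positive semidefinite $A,B,A',B'$,
\begin{equation}\label{eq:super}
m(A'\otimes A,\,B'\otimes B)\ge m(A',B')\,m(A,B).
\end{equation}

\subsection{From one shot to many shots}
\begin{Definition}[$n$-shot procedure]
An analyst holds a quantum memory whose initial state does not depend on the input. In each of $n$ rounds, the analyst applies a quantum instrument to the memory and records its outcome $x$. A channel $\mathcal N_x$, chosen according to $x$ and the round, is then applied to a fresh copy of the input, and its output is added to the memory. Finally the whole memory is measured.
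\end{Definition}

This covers $n$ repetitions of one measurement, adaptive choices of circuits and measurements, and a joint measurement of all $n$ outputs.

\begin{Definition}[Quantum Differential Privacy \cite{zhou}]
A procedure is $(\epsilon,\delta)$-QDP if, for all neighboring inputs $\rho,\sigma$ and every set $\mathcal S$ of final outcomes,
\[
\Pr[\mathcal S\mid\rho]\le e^\epsilon\Pr[\mathcal S\mid\sigma]+\delta .
\]
It is $\epsilon$-QDP if this holds with $\delta=0$. Unless stated otherwise, $\rho$ and $\sigma$ are neighbors when $\tau(\rho,\sigma)\le d$, where $0<d\le1$.
\end{Definition}

For $\gamma>0$, put $E_\gamma(\omega\|\omega')=\Tr(\omega-\gamma\omega')_+$. By \eqref{eq:test}, a procedure is $(\epsilon,\delta)$-QDP if its final memory states on neighboring inputs satisfy $E_{e^\epsilon}(\omega\|\omega')\le\delta$ \cite{hirche}.

\section{Optimal quantum differential privacy from shot noise}
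We first prove a bound for general shots. We then apply it to noiseless circuits and to circuits with depolarizing noise.

For $b,t\ge0$ with $c=1-2b-t\ge0$, define
\[
P=\diag(b+t,\,b,\,c),\qquad Q=\diag(b,\,b+t,\,c).
\]
This is the classical extremal pair of \cite{ghazi}. For $\epsilon\ge0$, let
\begin{equation}\label{eq:delta}
\delta_n(\epsilon;b,t)=E_{e^\epsilon}(P^{\otimes n}\|Q^{\otimes n})
=\sum_{i+j\le n}\frac{n!\,c^{\,n-i-j}}{i!\,j!\,(n-i-j)!}\Big[(b+t)^ib^j-e^\epsilon b^i(b+t)^j\Big]_+ .
\end{equation}
For $b>0$, this vanishes exactly when $\epsilon\ge n\epsilon_0$, where $\epsilon_0=\ln(1+t/b)$.

\begin{Theorem}\label{th:trace}
Let $\rho,\sigma$ be states with $\rho\ge bI$, $\sigma\ge bI$ and $\tau(\rho,\sigma)\le t$. For all $A,B\ge0$ on a second Hilbert space,
\begin{equation}\label{eq:trace}
\Tr(\rho\otimes A-\sigma\otimes B)_+\le\Tr(P\otimes A-Q\otimes B)_+ .
\end{equation}
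\end{Theorem}

The proof is in the appendix. In the classical case one proves \eqref{eq:trace} by finding a channel that maps $P$ to $\rho$ and $Q$ to $\sigma$. Such a channel need not exist here. If $\tau(\rho,\sigma)=t>0$ and $\Delta=\rho-\sigma$, it would have to send the first two points to $\Delta_+/t$ and $\Delta_-/t$, which forces $\sigma\ge(b/t)|\Delta|+\Delta_-$. For a qubit this reads $\sigma-bI\ge\Delta_-$. With $b=p/2$ and $p<1$, it fails for any two distinct nonorthogonal pure states after depolarizing noise.

\begin{Theorem}\label{th:shots}
Suppose that every channel $\mathcal N$ used by an $n$-shot procedure satisfies
\[
\mathcal N(\rho)\ge bI,\qquad\mathcal N(\sigma)\ge bI,\qquad\tau(\mathcal N(\rho),\mathcal N(\sigma))\le t
\]
for all neighbors $\rho,\sigma$. Then the procedure is $(\epsilon,\delta_n(\epsilon;b,t))$-QDP for every $\epsilon\ge0$.
\end{Theorem}

\begin{proof}
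We replace the shots one at a time, as in classical composition arguments. Let $\omega_i,\omega_i'$ be the memory states after $i$ rounds on inputs $\rho,\sigma$. Put $\gamma=e^\epsilon$ and
\[
e_i=E_\gamma\big(\omega_i\otimes P^{\otimes(n-i)}\,\big\|\,\omega_i'\otimes Q^{\otimes(n-i)}\big).
\]
The instrument of round $i$ maps $\omega_{i-1},\omega'_{i-1}$ to $\bigoplus_x\nu_x,\bigoplus_x\nu_x'$. Set $A_x=\nu_x\otimes P^{\otimes(n-i)}$ and $B_x=\gamma\nu_x'\otimes Q^{\otimes(n-i)}$. Then
\[
e_i=\sum_x\Tr\big(\mathcal N_x(\rho)\otimes A_x-\mathcal N_x(\sigma)\otimes B_x\big)_+
\le\sum_x\Tr(P\otimes A_x-Q\otimes B_x)_+\le e_{i-1}.
\]
The first inequality is Theorem \ref{th:trace}, and the second holds because the instrument is a channel. Therefore $E_\gamma(\omega_n\|\omega_n')=e_n\le e_0=\delta_n(\epsilon;b,t)$.
\end{proof}

We now consider a noiseless circuit, in which all privacy comes from the measurement. The setting of \eqref{eq:li} is the two-outcome measurement $\{M,I-M\}$. There both expectations of $M$ lie in $[\mu,\mu+d]$, so the hypothesis below holds whenever $2\mu+d\le1$.

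\begin{Theorem}\label{th:noiseless}
Let a circuit be followed by a projective measurement with $k\ge2$ outcomes, and let the outcomes of $n$ shots be released. Fix $\mu>0$ with $k\mu+d\le1$. Call $\rho,\sigma$ neighbors if $\tau(\rho,\sigma)\le d$ and every outcome has probability at least $\mu$ on both inputs. The best guarantees valid for all circuits are as follows, whatever the ranks of the projections.
\begin{enumerate}
\item[(a)] The smallest budget for $\epsilon$-QDP is $\epsilon=n\ln(1+d/\mu)$.
\item[(b)] For $k\ge3$, the smallest $\delta$ at budget $\epsilon\ge0$ is $\delta_n(\epsilon;\mu,d)$.
\item[(c)] For $k=2$, the smallest $\delta$ at budget $\epsilon\ge0$ is
\[
\max_{1\le j\le n}\big[f_j(y_j+d)-e^\epsilon f_j(y_j)\big]_+,\qquad f_j(y)=\sum_{i=j}^n\binom ni y^i(1-y)^{n-i}.
\]
Here $y_j$ is the largest $y\in[\mu,1-\mu-d]$ with $(1+\frac dy)^{j-1}(1-\frac d{1-y})^{n-j}\ge e^\epsilon$, and $y_j=\mu$ if there is none.
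\end{enumerate}
\end{Theorem}

\begin{proof}
The circuit and the measurement form a channel with diagonal outputs. Theorem \ref{th:shots} with $b=\mu$ and $t=d$ gives the upper bounds in (a) and (b).

For the lower bounds, take the identity circuit and one unit vector in the range of each projection. Mixtures of these vectors realize any two outcome distributions, with trace distance equal to their total variation distance. Give the first two outcomes probabilities $(\mu+d,\mu)$ and $(\mu,\mu+d)$, and spread the remaining mass evenly over the other outcomes. This attains (a) and (b) for $k\ge3$. For $k=2$, use $(\mu+d,1-\mu-d)$ and $(\mu,1-\mu)$. The event that all shots give the first outcome then attains (a).

For (c), label the outcomes so that the first has probability $x$ on $\rho$ and $y\le x$ on $\sigma$. The likelihood ratio is nondecreasing in the number of first outcomes, so the smallest $\delta$ for this pair is $\max_j[f_j(x)-e^\epsilon f_j(y)]_+$. Since $f_j$ is increasing, we may enlarge $[y,x]$ inside $[\mu,1-\mu]$ until $x=y+d$. We have $f_j'(y)=j\binom nj y^{j-1}(1-y)^{n-j}$. Thus $f_j'(y+d)/f_j'(y)$ is the product in the definition of $y_j$, and it is nonincreasing in $y$. It follows that $f_j(y+d)-e^\epsilon f_j(y)$ is largest at $y_j$.
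\end{proof}

The outputs in Theorem \ref{th:noiseless} are classical, so the upper bound in (b) can also be obtained from \cite{ghazi}. The full strength of Theorem \ref{th:trace} is needed for our main privacy result, which assumes nothing about the measurement or its outcome probabilities.

\begin{Theorem}\label{th:noisy}
Let $D\ge2$ and $0\le p\le1$. Every $n$-shot procedure whose channels have the form $\mathcal E_{\rm Dep}\circ\mathcal E$, with arbitrary circuits $\mathcal E$, is $(\epsilon,\delta)$-QDP for every $\epsilon\ge0$ and
\begin{equation}\label{eq:main}
\delta=\delta_n\Big(\epsilon;\ \frac pD,\ (1-p)d\Big).
\end{equation}
For $D\ge3$, this value cannot be lowered for any $n,p,d,\epsilon$. It is attained by the identity circuit and $n$ measurements in the computational basis.
\end{Theorem}

\begin{proof}
Put $b=p/D$ and $t=(1-p)d$, so that $2b+t\le1$. Every output is at least $bI$, and outputs on neighbors have trace distance at most $t$. Theorem \ref{th:shots} gives \eqref{eq:main}. For $D\ge3$, take
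\[
\rho=d|1\rangle\langle1|+(1-d)|3\rangle\langle3|,\qquad\sigma=d|2\rangle\langle2|+(1-d)|3\rangle\langle3| .
\]
After the noise, outcomes $1$ and $2$ have probabilities $(b+t,b)$ on $\rho$ and $(b,b+t)$ on $\sigma$. Merging the other outcomes gives exactly $P$ and $Q$.
\end{proof}

Formula \eqref{eq:main} has a simple meaning. With probability $q=2b+t$, a draw from $P$ or $Q$ is a randomized response with budget $\epsilon_0$, and otherwise it carries no information. Hence, for $b>0$,
\begin{equation}\label{eq:mix}
\delta_n(\epsilon;b,t)=\sum_{N=0}^n\binom nN q^N(1-q)^{n-N}\,\delta_N(\epsilon;b/q,t/q).
\end{equation}
The last factor is the optimal composition bound of \cite{kov} for $N$ mechanisms with budget $\epsilon_0$. So $n$ shots cost as much as a binomial number of such mechanisms, with mean $nq$.

We also record a closed form and a R\'enyi version. Here $\widetilde D_\alpha$ denotes the sandwiched R\'enyi divergence.

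\begin{Corollary}\label{cor}
Let $b,t>0$.
\begin{enumerate}
\item[(a)] For $0<\delta<1$, the procedure in Theorem \ref{th:shots} is $(\epsilon,\delta)$-QDP with
\[
\epsilon=\epsilon_0\min\Big\{n,\ nt+\sqrt{2nq\ln(1/\delta)}+\tfrac23\ln(1/\delta)\Big\}.
\]
\item[(b)] For $\alpha>1$, the states in Theorem \ref{th:trace} satisfy
\[
\widetilde D_\alpha(\rho\|\sigma)\le\frac1{\alpha-1}\ln\big[c+(b+t)^\alpha b^{1-\alpha}+b^\alpha(b+t)^{1-\alpha}\big].
\]
Equality holds for the noisy states in the proof of Theorem \ref{th:noisy}.
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) Under $P^{\otimes n}$, the log-likelihood ratio is $\epsilon_0\sum_iX_i$. The $X_i\in\{1,-1,0\}$ are independent, with mean $t$ and variance at most $q$. By \eqref{eq:delta}, $\delta_n(\epsilon;b,t)\le\Pr[\epsilon_0\sum_iX_i>\epsilon]$. Since $X_i-t\le1$, Bernstein's inequality gives $\Pr[\sum_iX_i>nt+z]\le\exp(-z^2/(2nq+2z/3))$. This is at most $\delta$ for $z=\sqrt{2nq\ln(1/\delta)}+\frac23\ln(1/\delta)$.

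(b) Iterating Theorem \ref{th:trace} gives $E_\gamma(\rho^{\otimes n}\|\sigma^{\otimes n})\le E_\gamma(P^{\otimes n}\|Q^{\otimes n})$ for all $\gamma>0$. Distributions $v,w$ with the same support satisfy
\[
\sum_iv_i^\alpha w_i^{1-\alpha}=\alpha(\alpha-1)\int_0^\infty\gamma^{\alpha-2}E_\gamma(v\|w)\,d\gamma .
\]
Thus the outcomes of any measurement on $n$ copies have R\'enyi divergence at most $n\widetilde D_\alpha(P\|Q)$. By \cite{mosonyi}, the largest such divergence, divided by $n$, tends to $\widetilde D_\alpha(\rho\|\sigma)$.
\end{proof}

As $\alpha\to1$, part (b) gives the bound $t\ln(1+t/b)$ on the relative entropy. This is the sharp bound of Audenaert and Eisert \cite{audenaert} when the two smallest eigenvalues are equal.

\section{Numerical examples}
The numbers in this section are direct evaluations of the formulas above.

\subsection{The effect of the number of shots}
Take a noiseless circuit with $\mu=0.15$, $d=0.1$ and $r=1$.
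\begin{center}
\begin{tabular}{lccc}
\hline
Number of shots & $5$ & $10$ & $100$\\
\hline
Budget from \eqref{eq:li} & $5.22$ & $6.42$ & $16.54$\\
Exact budget, Theorem \ref{th:noiseless}(a) & $2.55$ & $5.11$ & $51.08$\\
\hline
\end{tabular}
\end{center}
For few shots, the exact budget is smaller than \eqref{eq:li}. For $100$ shots, \eqref{eq:li} is not a valid $\epsilon$-QDP guarantee. The truncation omits the event that every shot returns $1$, whose likelihood ratio is $(5/3)^{100}$.

\subsection{The effect of depolarizing noise}
Take $D=128$, $p=1/2$, $d=1/1280$ and $n=10^4$. Then $\epsilon_0=\ln1.1$ and $nq\approx82$. Corollary \ref{cor}(a) certifies $(5.8,10^{-6})$-QDP against all measurements. In comparison, the worst case for composing $10^4$ mechanisms with budget $\epsilon_0$ has a mean privacy loss of about $45.4$. The rule of \cite{nuradha}, applied to the exact one-shot guarantee with the budget $5.8$ split evenly, gives $\delta\approx0.98$.

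\section{Conclusion and Discussions}
We have determined the worst-case privacy of $n$ shots for projective measurements of noiseless circuits, and for arbitrary measurements of depolarized circuits with $D\ge3$. In the second case, quantum memory, adaptivity and collective measurements do not increase the worst-case loss, and the optimal $\delta$ is a sum of $O(n^2)$ explicit terms.

For $D=2$, the guarantee \eqref{eq:main} is valid, but our extremal pair needs a third level and we do not claim optimality. Our model uses global depolarizing noise and a fresh copy of the input in each shot. It would be interesting to find the exact guarantee for noise that acts separately on each qubit or gate.

\appendix
We prove Theorem \ref{th:trace}. The plan is to write $(\rho,\sigma)$ as a randomized response applied to a pair $(\rho',\sigma')$, plus a common part $\Xi$. The pair $(\rho',\sigma')$ cannot in general be orthogonal. Lemma \ref{lem:dec} shows that $\Xi$ can be made large enough to compensate for its overlap.

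Write $\ip XY=\operatorname{Re}\Tr(X^\dagger Y)$ and $\|X\|_2^2=\ip XX$, and let $\|\cdot\|$ be the operator norm. For $X,\Lambda\ge0$ with $\ran X\subseteq\ran\Lambda$, define
\[
\chi(X,\Lambda)=\Tr(X\Lambda^{-1}X)=\sup_Z\big\{2\ip ZX-\ip Z{\Lambda Z}\big\},
\]
where the inverse is taken on the support. The second expression shows that $\chi$ is subadditive in the pair $(X,\Lambda)$ and nonincreasing in $\Lambda$. It also shows that $\chi(X,\Lambda+\eta I)\to\chi(X,\Lambda)$ as $\eta\downarrow0$.

\subsection{Two matrix inequalities}

\begin{Lemma}\label{lem:square}
Let $Z,R$ be Hermitian with $Z\le I$, $Z\le R$ and $Z^2\le R$. Then for all $U,V\ge0$,
\[
\Tr(ZU)-\Tr(RV)\le\Tr(U-V)_+ .
\]
\end{Lemma}

\begin{proof}
Let $C=(U-V)_+$, so that $U\le V+C$. Recall that $XX^\dagger\le YY^\dagger$ implies $X=YK$ for a contraction $K$ \cite{douglas}. Hence $U^{1/2}=V^{1/2}s+C^{1/2}s_1$ with $s^\dagger s+s_1^\dagger s_1\le I$. By the same fact, $s_1=K(I-s^\dagger s)^{1/2}$ for a contraction $K$. Put $N=C^{1/2}K$. Using $s(I-s^\dagger s)^{1/2}=(I-ss^\dagger)^{1/2}s$, we obtain
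\[
\Tr(ZU)=\Tr\big[V^{1/2}ZV^{1/2}ss^\dagger\big]+2\ip{Ns^\dagger}{ZV^{1/2}(I-ss^\dagger)^{1/2}}+\Tr\big[N^\dagger ZN(I-s^\dagger s)\big].
\]
The middle term is at most $\Tr[N^\dagger Ns^\dagger s]+\Tr[V^{1/2}Z^2V^{1/2}(I-ss^\dagger)]$. Apply $Z\le R$ to the first term, $Z^2\le R$ to this bound, and $Z\le I$ to the last term. The sum is at most $\Tr(RV)+\Tr(N^\dagger N)\le\Tr(RV)+\Tr C$.
\end{proof}

\begin{Lemma}\label{lem:graph}
Let $\Delta$ be Hermitian and invertible with $\|\Delta\|\le1$, and let all its positive eigenvalues be at least $\theta>0$. Let $\Pi$ be the orthogonal projection onto a subspace of dimension $\operatorname{rank}\Delta_+$ on which the quadratic form of $\Delta$ is positive definite. Then
\[
\Tr\big[\Pi(\theta I+\Delta)^2\big]\le(1+\theta)^2\Tr\Delta_+ .
\]
\end{Lemma}

\begin{proof}
Regard $\Delta_+$ and $\Delta_-$ as operators on the positive and negative spectral subspaces. The range of $\Pi$ meets the negative subspace only in $0$, so it is a graph $\{(\xi,K\xi)\}$ over the positive subspace. Put $J=K^\dagger\Delta_-K\ge0$. Positivity of the form gives $J\le\Delta_+$. Since $\Delta_-\le I$, we also have $K^\dagger\Delta_-^2K\le J\le K^\dagger K$. Therefore
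\begin{align*}
\Tr[\Pi(\Delta^2+2\theta\Delta)]
&=\Tr\Big[(I+K^\dagger K)^{-1}\big(\Delta_+^2+K^\dagger\Delta_-^2K+2\theta(\Delta_+-J)\big)\Big]\\
&\le\Tr\Big[(I+J)^{-1}\big(\Delta_+^2+J+2\theta(\Delta_+-J)\big)\Big]\\
&=\sum_i\big[1-2\theta+w_i(1+\lambda_i)(\lambda_i-1+2\theta)\big].
\end{align*}
Here $\lambda_i$ are the positive eigenvalues, and $w_i$ are the diagonal entries of $(I+J)^{-1}$ in the corresponding eigenbasis. We have $(1+\lambda_i)^{-1}\le w_i\le1$. At these two endpoints, the $i$th summand equals $\lambda_i$ and $\lambda_i^2+2\theta\lambda_i$, respectively. Adding $\theta^2\Tr\Pi$ gives
\[
\Tr[\Pi(\theta I+\Delta)^2]\le\sum_i\max\{\lambda_i+\theta^2,\ (\lambda_i+\theta)^2\}.
\]
For $\theta\le\lambda\le1$, we have $\lambda+\theta^2\le(1+\theta)^2\lambda$ and $(1+\theta)^2\lambda-(\lambda+\theta)^2=(1-\lambda)(\lambda-\theta^2)\ge0$.
\end{proof}

\subsection{Decomposition of a noisy pair}

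\begin{Lemma}\label{lem:dec}
Let $\beta>0$, and let $\rho,\sigma\ge\beta I$ be operators whose difference $\Delta=\rho-\sigma$ satisfies $\|\Delta\|\le1$. Put $t_\pm=\Tr\Delta_\pm$. There are $\rho',\sigma',\Xi\ge0$ with
\begin{equation}\label{eq:dec}
\rho=(1+\beta)\rho'+\beta\sigma'+\Xi,\qquad\sigma=\beta\rho'+(1+\beta)\sigma'+\Xi,
\end{equation}
such that $\kappa=\Tr\rho'-t_+=\Tr\sigma'-t_-$ satisfies
\begin{equation}\label{eq:chi}
\chi(\rho',\beta\rho'+\Xi)+\frac\kappa{1+\beta}\le\frac{t_+}\beta,\qquad
\chi(\sigma',\beta\sigma'+\Xi)+\frac\kappa{1+\beta}\le\frac{t_-}\beta .
\end{equation}
\end{Lemma}

\begin{proof}
Note that \eqref{eq:dec} is equivalent to its second equation together with $\rho'-\sigma'=\Delta$.

\emph{Step 1: removing small eigenvalues.}
Let $\Pi_0$ be the spectral projection of $\Delta$ for the eigenvalues of modulus at most $\beta/(1+\beta)$. Put $\Pi_1=I-\Pi_0$ and $\Gamma=\Pi_0\Delta$. The positive semidefinite operators $\rho-\beta I+\Gamma_-$ and $\sigma-\beta I+\Gamma_+$ differ by $\Pi_1\Delta$. As block matrices on $\ran\Pi_1\oplus\ran\Pi_0$, they therefore have the same off-diagonal block $Y$ and the same lower right block $N$. Taking Schur complements, we can write them as $\rho_1+C$ and $\sigma_1+C$, where $\rho_1,\sigma_1\ge0$ are supported on $\ran\Pi_1$ and
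\[
C=\begin{pmatrix}YN^{-1}Y^\dagger&Y\\Y^\dagger&N\end{pmatrix}\ge0 .
\]
Then
\[
\sigma=(\sigma_1+\beta\Pi_1)+\beta\Gamma_++(1+\beta)\Gamma_-+C',\qquad C'=C+\beta\Pi_0-(1+\beta)|\Gamma|\ge0 .
\]
Suppose that the lemma holds for $(\rho_1+\beta\Pi_1,\sigma_1+\beta\Pi_1)$ on $\ran\Pi_1$. Add $(\Gamma_+,\Gamma_-,C')$ to the resulting triple, or to the zero triple if $\Pi_1=0$. This gives \eqref{eq:dec} and leaves $\kappa$ unchanged. It also gives \eqref{eq:chi}, by subadditivity and $\chi(\Gamma_\pm,\beta\Gamma_\pm+C')\le\Tr\Gamma_\pm/\beta$. We may thus assume that every eigenvalue of $\Delta$ has modulus greater than $\beta/(1+\beta)$.

\emph{Step 2: a path of decompositions.}
Let $S_*=\rho+\sigma-2\beta I$. Then $S_*\ge\pm\Delta$. Moreover $S_*$ is invertible, because a vector in its kernel is annihilated by $\rho-\beta I$ and $\sigma-\beta I$, and hence by $\Delta$. Following the simultaneous diagonalization used in reverse tests \cite{matsumoto}, put
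\[
S_0=S_*^{1/2}\,\big|S_*^{-1/2}\Delta S_*^{-1/2}\big|\,S_*^{1/2}.
\]
Then $0<S_0\le S_*$ and $S_0\Delta^{-1}S_0=\Delta$.

Every $S>0$ can be written uniquely as
\begin{equation}\label{eq:cayley}
S=|\Delta|^{1/2}\,\widehat S\,|\Delta|^{1/2},\qquad\widehat S=(I+s)(I-s)^{-1},
\end{equation}
with $s$ Hermitian and $\|s\|<1$. Let $\Sigma=\operatorname{sgn}\Delta$. The identity $S\Delta^{-1}S=\Delta$ is equivalent to $\Sigma\widehat S\Sigma=\widehat S^{-1}$, and hence to $\Sigma s\Sigma=-s$. Let $s_0$ correspond to $S_0$. With $L=|\Delta|^{-1}$, define
\[
s_u=(1+2u)^{-L/2}\,s_0\,(1+2u)^{-L/2},\qquad0\le u\le\beta .
\]
Each $s_u$ has norm less than one and anticommutes with $\Sigma$. The corresponding $S_u>0$ therefore satisfies $S_u\Delta^{-1}S_u=\Delta$. Denote derivatives in $u$ by a dot. From $(1+2u)\dot s=-(Ls+sL)$ we get
\[
(1+2u)\dot{\widehat S}=-2(I-s)^{-1}(Ls+sL)(I-s)^{-1}=L-\widehat SL\widehat S,
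\]
and so
\begin{equation}\label{eq:flow}
(1+2u)\dot S_u=I-S_u\Delta^{-2}S_u .
\end{equation}

The operator $\Theta=\Delta^{-1}S_u$ satisfies $\Theta^2=I$ and $\Theta^\dagger\Delta=\Delta\Theta$. Thus $E=(I+\Theta)/2$ and $F=(I-\Theta)/2$ are complementary idempotents with $E^\dagger\Delta F=0$. They depend on $u$ and need not be Hermitian. Define
\begin{align*}
\rho_u&=\tfrac12(S_u+\Delta)=\Delta E=E^\dagger\Delta E=E^\dagger S_uE\ge0,\\
\sigma_u&=\tfrac12(S_u-\Delta)=-\Delta F=-F^\dagger\Delta F=F^\dagger S_uF\ge0,\\
\Xi_u&=uI+\tfrac12\big(S_*-(1+2u)S_u\big).
\end{align*}
The form of $\Delta$ is positive definite on $\ran E$ and negative definite on $\ran F$. Consequently $\dim\ran E=\operatorname{rank}\Delta_+$.

Let $O=E^\dagger F+F^\dagger E=\frac12(I-\Theta^\dagger\Theta)$. By \eqref{eq:flow}, $\dot\rho_u=\dot\sigma_u=O/(1+2u)$, and
\[
\dot\Xi_u=I-S_u-O=E^\dagger(I-\Delta)E+F^\dagger(I+\Delta)F\ge0 .
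\]
Since $\Xi_0\ge0$, we have $\Xi_u\ge0$ throughout. The triple $(\rho',\sigma',\Xi)=(\rho_\beta,\sigma_\beta,\Xi_\beta)$ satisfies \eqref{eq:dec}.

\emph{Step 3: the estimate along the path.}
Exchanging $\rho$ and $\sigma$ leaves $S_u$ and $\Xi_u$ unchanged and exchanges $\rho_u$ and $\sigma_u$. It therefore suffices to prove the first inequality in \eqref{eq:chi}. If $t_+=0$, then $E=0$, $\rho'=0$ and $\kappa=0$, and there is nothing to prove. Assume $t_+>0$. Fix $\eta>0$ and put
\[
\Lambda_u=u\rho_u+\Xi_u+\eta I,\qquad
g(u)=\chi(\rho_u,\Lambda_u)+\frac{\Tr\sigma_u-t_-}{1+u}-\frac{t_+}u .
\]
The function $g$ is smooth on $(0,\beta]$ and tends to $-\infty$ as $u\downarrow0$. We will show that
\begin{equation}\label{eq:barrier}
g(u)\ge0\quad\Longrightarrow\quad\dot g(u)\le0 .
\end{equation}
This implies $g(\beta)\le0$, since otherwise $g$ would be nonincreasing between its last zero and $\beta$. Letting $\eta\downarrow0$ then finishes the proof.

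Put $Z=\Lambda_u^{-1}\rho_u$, $X=I+(1+u)Z$ and $h=(1+u)/u$. The derivative of $\chi(\rho_u,\Lambda_u)$ is $2\ip Z{\dot\rho_u}-\ip Z{\dot\Lambda_uZ}$, and $\dot\Lambda_u=I-\sigma_u-\frac{1+u}{1+2u}O$. Collecting terms and using $\frac{1+u}{1+2u}=\frac h{h+1}$, we find
\[
(1+u)^2\dot g=\frac h{h+1}\ip X{OX}-\|X-I\|_2^2+\ip X{\sigma_uX}-2\ip X{\sigma_u}+t_-+h^2t_+ .
\]
Set $U=EX/(h+1)$, $V=FX$ and $Y=I-U-V$. Then $X-I=hU-Y$, and the right side becomes
\[
2h\ip UV-\|hU-Y\|_2^2-\ip V{\Delta V}+2\ip V\Delta+t_-+h^2t_+ .
\]
Because $U^\dagger\Delta V=0$,
\[
\ip Y{\Delta Y}=t_+-t_--2\ip U\Delta-2\ip V\Delta+\ip U{\Delta U}+\ip V{\Delta V}.
\]
Substituting this identity and $V+Y=I-U$ gives
\begin{equation}\label{eq:gdot}
(1+u)^2\dot g=-\ip Y{(I+\Delta)Y}-(h^2+2h)\|U\|_2^2+\ip U{\Delta U}+2h\ip UI-2\ip U\Delta+(h^2+1)t_+ .
\end{equation}
On the other hand, $\Delta E=\rho_u$ and $\Tr\rho_u-t_+=\Tr\sigma_u-t_-$, so
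\[
(h+1)\ip U\Delta=\Tr\rho_u+(1+u)\chi(\rho_u,\Lambda_u)=(h+1)t_++(1+u)g(u).
\]

Suppose now that $g(u)\ge0$, so that $\ip U\Delta\ge t_+$. Let $\ell=h^2+h-1$. On the right side of \eqref{eq:gdot}, drop the first term, use $\ip U{\Delta U}\le\|U\|_2^2$, and add $2(\ell+1)(\ip U\Delta-t_+)\ge0$. Let $\Pi$ be the orthogonal projection onto $\ran E$. Since $U=\Pi U$, completing the square yields
\begin{align*}
(1+u)^2\dot g&\le-(h+\ell)\|U\|_2^2+2\ip U{\Pi(hI+\ell\Delta)}-(h+\ell)t_+\\
&\le\frac{\Tr[\Pi(hI+\ell\Delta)^2]}{h+\ell}-(h+\ell)t_+ .
\end{align*}
As $h>1$, we have $\theta:=h/\ell\le1/h\le\beta/(1+\beta)$. By Step 1, Lemma \ref{lem:graph} applies and gives $\Tr[\Pi(hI+\ell\Delta)^2]\le(h+\ell)^2t_+$. This proves \eqref{eq:barrier}.
\end{proof}

\subsection{Proof of Theorem \ref{th:trace}}
Let $C=A-B$ and $t'=\tau(\rho,\sigma)$. The right side of \eqref{eq:trace} equals
\[
\Tr\big((b+t)A-bB\big)_++\Tr\big(bA-(b+t)B\big)_++c\Tr C_+ .
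\]
By subadditivity it is at least $\Tr C_+$, which settles the case $t'=0$. If $b=0$, it equals $\Tr A-(1-t)m(A,B)$, and \eqref{eq:trace} follows from \eqref{eq:super}. Assume $b,t'>0$, and put
\[
\beta=b/t,\qquad H=A+\beta C,\qquad G=\beta C-B .
\]
The right side of \eqref{eq:trace} is then $\Tr C_++t\,[\Tr H_++\Tr G_+-(1+2\beta)\Tr C_+]$. The bracket is nonnegative because $H+G=(1+2\beta)C$, so it suffices to prove the bound with $t'$ in front of the bracket.

Divide $\rho$ and $\sigma$ by $t'$ and keep their names. Now $\rho,\sigma\ge\beta I$ and $\Tr(\rho-\sigma)_\pm=1$. By \eqref{eq:test}, we must show that every $0\le T\le I$ satisfies
\begin{equation}\label{eq:goal}
\Tr\big[T(\rho\otimes A-\sigma\otimes B)\big]\le\Tr H_++\Tr G_++c'\Tr C_+,\qquad c'=\Tr\rho-(1+2\beta).
\end{equation}
Take $\rho',\sigma',\Xi,\kappa$ from Lemma \ref{lem:dec}, with $t_\pm=1$. Then $\Tr\rho'=\Tr\sigma'=1+\kappa$, $m(\rho',\sigma')=\kappa\ge0$ and $c'=\Tr\Xi+(1+2\beta)\kappa$. For an operator $X$ on the first space, write $T_X=\Tr_1[(X\otimes I)T]$. This is linear in $X$, and $T_X\ge0$ when $X\ge0$.

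\emph{Step 1: an interpolating operator.}
For all $A',B'\ge0$, \eqref{eq:test} and \eqref{eq:super} give
\[
\Tr(A'T_{\rho'})-\Tr(B'T_{\sigma'})\le\Tr A'+\kappa\Tr(A'-B')_+ .
\]
Equivalently,
\[
\min_{0\le W\le\kappa I}\Big\{\Tr\big[A'(T_{\rho'}-I-W)\big]+\Tr\big[B'(W-T_{\sigma'})\big]\Big\}\le0 .
\]
Apply the minimax theorem on the compact convex set of pairs $A',B'\ge0$ with $\Tr A'+\Tr B'=1$. It yields a single $W$ with
\begin{equation}\label{eq:W}
0\le W\le\kappa I,\qquad T_{\rho'}-I\le W\le T_{\sigma'} .
\end{equation}

\emph{Step 2: the bound involving $H$.}
Put $\Lambda=\beta\rho'+\Xi$ and
\[
Z=T_{\rho'}-W,\qquad\Omega=T_\Xi+(1+2\beta)W,\qquad R=Z+\frac\Omega\beta=\frac{T_\Lambda+(1+\beta)W}\beta .
\]
By \eqref{eq:W}, $Z\le I$ and $Z\le R$. We claim that also $Z^2\le R$. Write $\rho'=\Lambda^{1/2}K$ with $\|K\|_2^2=\chi(\rho',\Lambda)$. For unit vectors $x,y$, the Cauchy--Schwarz inequality and $T^2\le T$ give
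\[
|y^\dagger T_{\rho'}x|^2=\big|\Tr\big[T(\Lambda^{1/2}\otimes x)(K\otimes y^\dagger)\big]\big|^2\le\chi(\rho',\Lambda)\,x^\dagger T_\Lambda x .
\]
Also $|y^\dagger Wx|^2\le\kappa\,x^\dagger Wx$. A second use of Cauchy--Schwarz, followed by \eqref{eq:chi}, gives
\[
|y^\dagger Zx|^2\le\Big(\chi(\rho',\Lambda)+\frac\kappa{1+\beta}\Big)\,x^\dagger\big(T_\Lambda+(1+\beta)W\big)x\le x^\dagger Rx .
\]
Maximizing over $y$ proves the claim. Lemma \ref{lem:square} with $U=A+\beta C_+$ and $V=\beta C_-$ now gives
\begin{equation}\label{eq:H}
\Tr(ZH)\le\Tr H_++\Tr(\Omega C_-).
\end{equation}

\emph{Step 3: the bound involving $G$.}
Exchange $\rho'$ with $\sigma'$ and $A$ with $B$, and replace $T$ by $I-T$ and $W$ by $\kappa I-W$. Conditions \eqref{eq:chi} and \eqref{eq:W} are preserved. The operators $Z,\Omega,H,C$ become
\[
\bar Z=I-T_{\sigma'}+W,\qquad c'I-\Omega,\qquad-G,\qquad-C .
\]
Thus \eqref{eq:H} becomes
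\begin{equation}\label{eq:G}
-\Tr(\bar ZG)\le\Tr G_-+\Tr\big[(c'I-\Omega)C_+\big].
\end{equation}

\emph{Step 4: conclusion.}
By \eqref{eq:dec}, $\rho\otimes A-\sigma\otimes B=\rho'\otimes H+\sigma'\otimes G+\Xi\otimes C$. Using $H+G=(1+2\beta)C$ and then \eqref{eq:H} and \eqref{eq:G}, we obtain
\begin{align*}
\Tr\big[T(\rho\otimes A-\sigma\otimes B)\big]
&=\Tr[(Z+W)H]+\Tr[(I-\bar Z+W)G]+\Tr(T_\Xi C)\\
&=\Tr(ZH)-\Tr(\bar ZG)+\Tr G+\Tr(\Omega C)\\
&\le\Tr H_++\Tr G_++c'\Tr C_+ .
\end{align*}
This is \eqref{eq:goal}, and Theorem \ref{th:trace} follows.\hfill$\square$

\end{document}
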